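# Globally Optimal Sampled-Data Control of Contracting Systems in Smoothed Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a small-gain condition, the Method of Successive Approximations finds the optimal control of a strongly contracting system in $O(\log(1/\varepsilon))$ forward-backward sweeps. We show that, in the sense of smoothed analysis, global optimization stays almost linear in the horizon without that condition. Inputs are sampled and held, states are unconstrained, costs may be nonconvex, and each input carries a linear price with independent noise of arbitrarily small size $\sigma$. Our algorithms are correct for every price vector. Their expected numbers of operations, such as exact one-period integrations, do not depend on the state dimension.

For $m$ input values, Lipschitz costs, and contraction rate $c$ per period, an exact optimum over $T$ periods takes $O(T\sigma^{-(\log m)/c})$ expected operations. This exponent is sharp, whereas the noise-free problem needs exponentially many operations in $T$. For compact input sets of fixed dimension with a linear-minimization oracle, and data with Lipschitz derivatives, an $\varepsilon$-optimal control takes $T\exp(O((\log\log(T/\varepsilon))^2))$ expected operations for fixed $\sigma$. Without noise, no bound polynomial in $1/\varepsilon$ is possible.

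## I. Introduction

Numerical optimal control has two complementary tools. Methods based on Pontryagin's principle scale well with the state dimension, but they find only extremals. Dynamic programming finds global optima, but it usually requires a grid on the state space.

Contraction can close this gap. Smith and Bullo [1] proved that the time-reversed adjoint of a contracting system is contracting in the dual norm. They deduced that the Method of Successive Approximations (MSA) [2] converges geometrically under a small-gain condition. If the Hamiltonian has a unique minimizer and an optimal control exists, the limit is that control. These hypotheses force the extremal to be unique, so they exclude problems with competing local minima. We ask what contraction gives for such problems.

Existing global methods pay for accuracy. Relaxed dynamic programming [3] and max-plus methods [4] prune an exponentially growing family of input sequences at the expense of an error. For incrementally stable switched systems, symbolic models built from input words [5] avoid state grids, but they grow as the tolerance shrinks. Complete search for continuous inputs has worst-case run-time bounds [6]. Overlapping temporal decomposition handles long horizons, with local guarantees under second-order conditions [7].

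Smoothed analysis [8] measures the expected cost of an algorithm after a small random perturbation of an arbitrary instance. The closest model for our finite-input result is Beier and Vöcking's analysis [9] of the Nemhauser-Ullmann knapsack algorithm [10]. General rounding arguments [11], [12] also turn approximation schemes into exact smoothed algorithms. Here they would require an accuracy polynomially small in $1/T$, and so would lose linearity in $T$.

For long horizons, our antecedents are results on the loss of memory in random media. Gamarnik, Goldberg and Weber [13] turn correlation decay into approximation algorithms for finite decision networks. Their uniform and Gaussian results need on-site noise that dominates the interactions. Minimizers of randomly forced, fully actuated Lagrangians on a torus forget their boundary data almost surely [14], [15]. We need a quantitative and algorithmically verifiable statement for weak noise that acts only on the inputs.

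This paper proceeds as follows. In §III we prove three estimates for randomly priced minimization problems. Two of them bound the expected *number* of competitors of the optimum, with no convexity. In §IV we combine them with contraction, for sampled-data problems without state constraints.

- For finite input sets and Lipschitz costs, we compute an exact optimum in linear expected time. We also represent the exact value function by a list whose expected size is independent of the horizon and the state dimension (Theorem 6).
- For compact input sets and Lipschitz derivatives, costate estimates give $O(\log(1/\varepsilon))$ expected work at a fixed horizon and noise level (Theorem 8), and almost-linear work on long horizons (Theorem 9).
- Oracle lower bounds show that the noise is necessary, and that Theorems 6 and 8 have essentially the right dependence on its size (Theorem 10).

An example follows in §V, and the proofs are in the Appendix.

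## II. Preliminaries

### A. Contracting Dynamics and Their Adjoints

Let $\|\cdot\|$ be any norm on $\mathbb R^n$, with dual norm $\|\cdot\|_\star$ and logarithmic norm $\mu$. We write $|\cdot|$ for Euclidean norms and $\log$ for the natural logarithm. The following is the linear case of [1, Lemma 1 and Theorem 5].

**Lemma 1 (Primal and dual Grönwall bounds).** *Let $\mu(A(t))\le -c$ on $[a,b]$. If $\dot y=Ay+g$ and $-\dot z=A^{\mathsf T}z+g'$, then*

$$\|y(t)\|\le e^{-c(t-a)}\|y(a)\|+\int_a^t e^{-c(t-s)}\|g(s)\|\,ds,$$

$$\|z(t)\|_\star\le e^{-c(b-t)}\|z(b)\|_\star+\int_t^b e^{-c(s-t)}\|g'(s)\|_\star\,ds.$$

### B. Optimal Control

Time is measured in sampling periods. The input set $U$ is a nonempty compact subset of the Euclidean unit ball of $\mathbb R^k$.

**Problem 1 (Optimal control with prices).** Given an integer $T\ge1$ and prices $\xi_0,\dots,\xi_{T-1}\in\mathbb R^k$, minimize over $u\in U^T$ the cost

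$$J^\xi(u)=J(u)+\sum_{j=0}^{T-1}\xi_j^{\mathsf T}u_j,\qquad J(u)=\int_0^T\phi(t,x(t),u(t))\,dt+\psi(x(T)),$$

where $\dot x=f(t,x,u)$, $x(0)=x_0$, and $u(t)=u_j$ on $[j,j+1)$.

A control is *$\varepsilon$-optimal* if its total cost is within $\varepsilon$ of the global minimum. The map $f$ is $C^1$ in $(x,u)$. All data, and the derivatives we use, are continuous apart from jumps in $t$ at integers.

**Assumption 1 (Strong contractivity).** A compact convex set $X\ni x_0$ of diameter at most $\ell$ is forward invariant for inputs in $\operatorname{conv}U$. On $[0,T]\times X\times\operatorname{conv}U$ we have $\mu(D_xf)\le-c<0$.

**Assumption 2 (Lipschitz costs).** The functions $\phi(t,\cdot,u)$ and $\psi$ are $\ell$-Lipschitz on $X$.

By Lemma 1, the cost of any fixed input sequence, with or without the terminal cost, is then Lipschitz in its starting state with constant $\Lambda=\ell(1+1/c)$. The next assumption is not needed for finite input sets.

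**Assumption 3 (Lipschitz derivatives).** The costs are $C^1$ in $(x,u)$. On $[0,T]\times X\times\operatorname{conv}U$, the induced norms of $D_uf$, $\phi_x$ and $\psi_x$ are at most $\ell$. On the same set, $D_xf$, $D_uf$, $\phi_x$, $\phi_u$ and $\psi_x$ are $\ell$-Lipschitz with respect to $\|x\|+|u|$.

No smallness is required of $\ell$. Unless stated otherwise, $C,C_0,C_1,\dots$ and $K$ denote positive constants that depend only on $c,\ell,k$. The value of $C$ may change from line to line.

### C. Sweeps and Windows

A *sweep*, as in MSA, integrates the state forward and the costate backward:

$$-\dot\lambda=D_xf^{\mathsf T}\lambda+\phi_x,\qquad\lambda(T)=\psi_x(x(T)).$$

It yields the gradients

$$\nabla_jJ(u)=\int_j^{j+1}\big(D_uf^{\mathsf T}\lambda+\phi_u\big)\,dt.\tag{1}$$

For a *window* of integers $W=[a,b)\subseteq[0,T)$, let $J_W$ and $J_W^\xi$ be the costs of the problem with initial condition $x(a)=x_0$ and terminal cost $\psi(x(b))$.

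Given controls $u$ on $W$ and $\bar u$ on $\bar W$, set $v_j=|u_j-\bar u_j|$ for $j\in W\cap\bar W$, and $v_j=2$ for all other $j\in[0,T)$. Define

$$\theta=e^{-c/2},\qquad\Theta=\sum_{i\in\mathbb Z}\theta^{|i|},\qquad E_s=\sum_{j=0}^{T-1}\theta^{|j-s|}v_j^2\quad(0<s<T),$$

and $E_0=E_T=0$. Note that $E_s\le4\Theta$.

**Lemma 2 (Sensitivity and exchange).** *Under Assumptions 1–3, the following hold.*

*(i) If two trajectories in $X$ on $[a,T]$ have initial states within $r$ and inputs in $\operatorname{conv}U$ within $r$, then their states, costates and gradients (1) are within $Cr$.*

*(ii) There is $K\ge1$ with the following property. Let $u\in U^W$, let $\bar u$ be $\delta$-optimal for $J^\xi_{\bar W}$, and let $A=[s,s')\subseteq W\cap\bar W$. If $u^A$ equals $\bar u$ on $A$ and $u$ elsewhere, then*

$$J_W^\xi(u^A)-J_W^\xi(u)\le\delta+K(E_s+E_{s'}).\tag{2}$$

### D. Prices and the Cost of Computation

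**Assumption 4 (Smoothed prices).** The scalar entries of $\xi$ are independent. Each has a unimodal density bounded by $1/(2\sigma)$, where $0<\sigma\le1/2$.

Examples are arbitrary nominal prices plus noise that is uniform on $[-\sigma,\sigma]$ or Gaussian with standard deviation $\sigma$. The system and costs are fixed before the prices are drawn. The algorithm sees all prices and knows $c,\ell,\sigma$.

The superlevel sets of such a density $g$ are intervals, and they are empty above the level $1/(2\sigma)$. Integrating over levels gives

$$\int\sup_{|s|\le\eta}g(z+s)\,dz\le1+\frac\eta\sigma,\qquad\int\inf_{|s|\le\eta}g(z+s)\,dz\ge1-\frac\eta\sigma.\tag{3}$$

Each of the following counts as one exact *operation*:

- integrating the state and running cost, or the costate and (1), over one period;
- evaluating $\psi$ or $\psi_x$, or a norm, linear combination or inner product in $\mathbb R^n$;
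- minimizing a linear function over the intersection of $U$ with a closed box, or finding that intersection empty;
- a scalar arithmetic step, a memory access, or a uniform random draw.

A sweep thus takes $O(T)$ operations. The state dimension affects only the cost of a single operation.

## III. Counting Near-Optimal Controls

This section does not involve dynamics. For a function $F$, write $F^\xi(y)=F(y)+\xi^{\mathsf T}y$, where $\xi$ satisfies Assumption 4. All three lemmas use the substitution $\xi\mapsto\xi\mp\eta y$, which is Minty's parametrization of a monotone graph [16].

**Lemma 3 (Finite sets).** *Let $U$ have $m$ elements, let $F:U^N\to\mathbb R$ be arbitrary, and let $\eta_0,\dots,\eta_{N-1}\ge0$. The expected number of $u\in U^N$ such that*

$$F^\xi(u)\le F^\xi(u')+\sum_i\frac{\eta_i}2|u_i'-u_i|^2\quad\text{for all }u'\in U^N\tag{4}$$

*is at most $\prod_i\min\{m,(1+\eta_i/\sigma)^k\}$.*

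For summable weights $\eta_i$, this bound is uniform in $N$.

In the next two lemmas, $Y\subseteq[-1,1]^d$ is nonempty and compact, $F:Y\to\mathbb R$ is continuous, and

$$S_\beta=\{y\in Y:F^\xi(y)\le\min F^\xi+\beta\}.$$

**Lemma 4 (Compact sets).** *Take a grid of closed cubes of side $r$, shifted uniformly at random and independently of $\xi$. The expected number of cubes that meet $S_\beta$ is at most*

$$\Big(1+r^{-1}\sqrt{8\beta/\sigma}\Big)^d.$$

The last lemma is a version of the Alexandrov-Bakelman-Pucci contact-set estimate [17].

**Lemma 5 (Quadratic growth).** *Let $I$ be a set of $q$ coordinates, and let $0<\eta\le\sigma$. With probability at least $(1-\eta/\sigma)^q$, every minimizer $y^0$ satisfies*

$$F^\xi(y)-F^\xi(y^0)\ge\frac\eta2|y_I-y_I^0|^2\quad\text{for all }y\in Y.\tag{5}$$

## IV. Applications to Optimal Control

### A. Finite Input Sets

Let $U$ have $m\ge2$ elements, with least mutual distance $\Delta$. Set

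$$\alpha=\frac{\log m}c,\qquad R_i=\frac{2\Lambda\ell\,e^{-ci}}{1-e^{-c}},\qquad N_\sigma=m\,e^{k/(1-e^{-c})}\max\Big\{1,\frac{2R_0}{\Delta^2\sigma}\Big\}^{\alpha}.$$

For a word $w=(u_j,\dots,u_{T-1})$, let $G_j(x,w)$ be the cost of applying $w$ from state $x$ at time $j$, including prices and terminal cost. We build words in either of two directions.

- *Forward*, we append letters to $(u_0,\dots,u_{j-1})$. The value of a word is its running cost from $x_0$ plus its prices.
- *Backward*, we prepend letters to $w=(u_j,\dots,u_{T-1})$. The value of a word is $G_j(x_0,w)$.

Suppose two distinct words of equal length agree in their $i$ most recently added letters and differ in the next one. We say that $w'$ *dominates* $w$ if

$$\operatorname{val}(w')+R_i<\operatorname{val}(w).$$

**Algorithm 1 (Pruned enumeration).** Start with the list that contains only the empty word, and repeat $T$ times:

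1. Extend each word in the list by each letter of $U$, and compute the values.
2. Keep the extensions that no other extension dominates.

**Theorem 6 (Exact control in linear expected time).** *Let $U$ be finite, and let Assumptions 1, 2 and 4 hold. In either direction, every list has expected size at most $N_\sigma$. Moreover:*

*(i) For every $\xi$, the last forward list contains all optimal controls. One is found in $O(mN_\sigma T)$ expected operations.*

*(ii) For every $\xi$, the backward list $\mathcal L_j$ at time $j$ represents the exact value function:*

$$\min_{w\in U^{T-j}}G_j(x,w)=\min_{w\in\mathcal L_j}G_j(x,w)\quad\text{for all }x\in X.$$

*All these lists are found in $O(mN_\sigma T^2)$ expected operations.*

In (ii), the first letter of a minimizing word is an optimal feedback. Thus, on average, a bounded number of open-loop sequences describes the optimal feedback at each time on all of $X$, for any $n$ and $T$.

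### B. Compact Input Sets

For general $U$ we use branch and bound. The bounding step is dynamic programming in a corridor, an idea that goes back to [18]. It is preceded by one sweep, whose costate is used to rank the candidates.

**Algorithm 2 (Bounding step).** The inputs are $\kappa\in(0,1]$ and a closed box $Q=\prod_jQ_j$ that meets $U^T$ and has sides at most $r$. Let $h=1/\lceil C_1T/\kappa\rceil$.

1. Choose $\bar u\in Q\cap U^T$ and perform a sweep, obtaining $\bar\lambda$ and $\nabla J(\bar u)$.
2. Cut each side of $Q_j$ into $1/h$ equal parts. In each resulting box that meets $U$, minimize $a\mapsto(\nabla_jJ(\bar u)+\xi_j)^{\mathsf T}a$ over $U$. Let $U_j$ be the set of chosen minimizers.
3. Starting from the empty word, for $j=0,\dots,T-1$:
   - Extend the kept words by the letters of $U_j$.
   - Sort the extensions by forward value plus $\bar\lambda(j+1)^{\mathsf T}x(j+1)$.
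   - In increasing order, keep a word if its state is farther than $hr$ from the states of all words already kept at this step.
4. Return the kept word of least cost $J^\xi$.

**Lemma 7 (Second-order bounds at every scale).** *Under Assumptions 1–3, for $C_1$ large enough and every $\xi$, Algorithm 2 returns a point of $Q\cap U^T$ whose cost is within $\kappa r^2$ of the minimum over that set. It uses at most $\exp(C\log^2(2T/\kappa))$ operations, for every $r$.*

The costate term makes the error quadratic in $r$. A small prefactor $\kappa$ is known to prevent boxes from clustering near a nondegenerate minimum [19]. Lemma 4 lets us dispense with nondegeneracy and control all boxes in expectation.

**Algorithm 3 (Branch and bound).** Let $d=kT$ and $\kappa=\sigma/(64d^2)$. Start with the single box $\prod_{i=1}^d[s_i-3,s_i+1]$, where the $s_i$ are independent and uniform on $[0,2]$. For $r=4,2,1,\dots$, perform a stage that consists of one pass for each coordinate:

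1. Bisect all boxes along that coordinate, and discard those that miss $U^T$.
2. Apply Algorithm 2, with parameters $r$ and $\kappa$, to each remaining box.
3. Discard each box whose returned cost exceeds the least returned cost by more than $\kappa r^2$.

After the first stage with $\kappa r^2\le\varepsilon$, return the best control found.

**Theorem 8 (Logarithmic dependence on accuracy).** *Under Assumptions 1–4, for $0<\varepsilon\le1/2$, Algorithm 3 always returns an $\varepsilon$-optimal control. Its expected number of operations is at most*

$$\exp\big(C\log^2(T/\sigma)\big)\log(1/\varepsilon).$$

On long horizons we apply this algorithm only to short windows. We first use it to certify *anchors*, which are short blocks on which every sufficiently accurate solution is close to a known input sequence. We then join window solutions at the anchors. Appendix H gives the construction.

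**Theorem 9 (Almost-linear expected time).** *Under Assumptions 1–4, for $0<\varepsilon\le1/2$, there is a randomized algorithm that always returns an $\varepsilon$-optimal control. Its expected number of operations is at most*

$$T\exp\Big(C\sigma^{-2}+C\big(\log\log(4T/\varepsilon)\big)^2\Big).$$

### C. Lower Bounds

Consider randomized algorithms that know all data except $\phi$, and that learn $\phi$ only through operations or through pointwise values and gradients. They need only succeed with probability $1/2$ on each instance. The hard instances below have linear time-varying dynamics and $n=kT$.

**Theorem 10 (Necessity of the noise).** *Fix $c,\ell>0$, and let the scalar prices be independent and uniform on $[-\sigma,\sigma]$. Here $C$ may also depend on $U$.*

*(i) Let $U$ have $m\ge2$ elements, $0<\sigma\le1/C$ and $T\ge C\log(1/\sigma)$. Any algorithm that finds an optimal control under Assumptions 1 and 2 needs, on some instance, at least*

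$$\frac{T\sigma^{-\alpha}}{C\log^{1+\alpha}(1/\sigma)}$$

*expected operations. With zero prices it needs at least $m^{T-1}/16-1$.*

*(ii) Let $U=[-1,1]$, $\sigma\ge0$, $\varepsilon>0$, $\omega=\sigma+\varepsilon\le1/C$ and $T\ge C\log(1/\omega)$. Any algorithm that finds an $\varepsilon$-optimal control under Assumptions 1–3 needs, on some instance, at least*

$$T\exp\big(C^{-1}\log^2(1/\omega)\big)$$

*expected operations.*

Theorem 6(i) is therefore optimal up to powers of $\log(1/\sigma)$. For $\varepsilon\le\sigma$ and horizons between $C\log(1/\sigma)$ and a fixed power of $1/\sigma$, the dependence on $\sigma$ in Theorem 8 is optimal up to the constant in the exponent. We do not know whether the factor $\exp(C\sigma^{-2})$ in Theorem 9 is needed.

## V. Example

Consider the nonlinear circuit of [1, §V], with source voltage $2u$ held for one time unit:

$$\dot x_1=-\varrho(x_1)+x_2,\qquad11\dot x_2=-x_1-20x_2+2u,\qquad x(0)=0.$$

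Here $\varrho(0)=0$, $\varrho'\ge2$, and $\varrho''$ is bounded. In the $\infty$-norm,

$$\mu(D_xf)=\max\{1-\varrho'(x_1),\,-19/11\}\le-1.$$

Assumption 1 holds with $c=1$ and $X=\{x:\|x\|_\infty\le2/11\}$.

The MSA guarantee in [1] concerns a quadratic cost and ties its weight to the horizon. Take instead the double-well running cost $\phi=\gamma(x_1^2-a^2)^2$, with arbitrary $\gamma>0$ and $a$, together with $\psi=0$ and a tariff that satisfies Assumption 4. Assumptions 2 and 3 hold for a suitable $\ell$.

For a two-level source, $U=\{-1,1\}$, we have $\alpha=\log2<0.7$. Theorem 6 finds an exact optimum among the $2^T$ switching sequences in $O(T\sigma^{-0.7})$ expected operations. At each time, $O(\sigma^{-0.7})$ sequences on average suffice for optimal feedback from every state in $X$. For a continuously adjustable source, $U=[-1,1]$, Theorems 8 and 9 apply. The weight $\gamma$ affects only the constants.

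## VI. Conclusions

For sampled-data contracting systems without state constraints, arbitrarily small price noise can replace the small-gain condition as a source of tractability. With finitely many inputs and Lipschitz costs, the smoothed complexity of exact optimization is $T\sigma^{-(\log m)/c}$, up to constants and powers of $\log(1/\sigma)$. With compact input sets and Lipschitz derivatives, dual contraction yields certified $\varepsilon$-optimal controls in almost-linear expected time for each fixed noise level.

These bounds concern exact operations, and their constants deteriorate as the sampling period shrinks or the number of inputs grows. We have not treated measurable controls or integration errors. The main open question is whether the horizon dependence of Theorem 9 and the noise dependence of Theorem 8 can be achieved together.

## Appendix: Proofs

### A. Proof of Lemma 2

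Lemma 1 gives $\|\lambda\|_\star\le\Lambda$ for every costate. Consider two trajectories on their common time interval.

The difference $x-\bar x$ solves the first equation of Lemma 1, with $A$ the average of $D_xf$ over a segment in $X$. Convexity of $\mu$ gives $\mu(A)\le-c$. The difference $\lambda-\bar\lambda$ solves the second equation with $A=D_xf(t,x,u)$. The forcing terms satisfy

$$\|g\|\le\ell|u-\bar u|,\qquad\|g'\|_\star\le\ell(\Lambda+1)\big(\|x-\bar x\|+|u-\bar u|\big).\tag{6}$$

Together with (1), this proves (i).

For (ii), let $D_t=\sum_i\theta^{|i-t|}v_i$, so that $D_{t'}\le e^{c|t-t'|/2}D_t$. Write $W\cap\bar W=[a,b)$. At time $a$, either the two states agree or $v_{a-1}=2$. At time $b$, either both costates are given by $\psi_x$ or $v_b=2$. Applying Lemma 1 and (6), first to the states and then to the costates, gives

$$\|x(t)-\bar x(t)\|+\|\lambda(t)-\bar\lambda(t)\|_\star\le CD_t.$$

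Hence, for any controls with values in $\operatorname{conv}U$,

$$|\nabla_jJ_W(u)-\nabla_jJ_{\bar W}(\bar u)|\le CD_j,\qquad j\in W\cap\bar W.\tag{7}$$

Let $\bar u^A$ equal $u$ on $A$ and $\bar u$ elsewhere. For $\tau\in[0,1]$, let $u^\tau$ and $\bar u^\tau$ both equal $(1-\tau)u+\tau\bar u$ on $A$, and equal $u$ and $\bar u$, respectively, elsewhere. The prices cancel in the identity

$$\begin{aligned}&J_W^\xi(u^A)-J_W^\xi(u)+J_{\bar W}^\xi(\bar u^A)-J_{\bar W}^\xi(\bar u)\\&\qquad=\int_0^1\sum_{j\in A}\big(\nabla_jJ_W(u^\tau)-\nabla_jJ_{\bar W}(\bar u^\tau)\big)^{\mathsf T}(\bar u_j-u_j)\,d\tau.\end{aligned}$$

Since $u^\tau$ and $\bar u^\tau$ agree on $A$, (7) bounds the right side by

$$C\sum_{j\in A}\sum_{i\notin A}\theta^{|i-j|}v_iv_j.$$

The terms with $i<s$ are absent if $s=0$. Otherwise they sum to at most $D_s^2\le\Theta E_s$, by the Cauchy-Schwarz inequality. Likewise, the terms with $i\ge s'$ sum to at most $\Theta E_{s'}$. Finally, $J_{\bar W}^\xi(\bar u^A)-J_{\bar W}^\xi(\bar u)\ge-\delta$. ∎

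### B. Proof of Lemma 3

Let $Z_u$ be the set of $z$ for which $u$ minimizes

$$u'\mapsto F(u')+\sum_i\frac{\eta_i}2|u_i'|^2+z^{\mathsf T}u'.$$

Two different sets $Z_u$ intersect only within a hyperplane. Expanding the squares shows that (4) holds exactly when $(\xi_i-\eta_iu_i)_i\in Z_u$. If $g_i$ is the density of the vector $\xi_i$, the expected count is therefore

$$\sum_u\int_{Z_u}\prod_ig_i(z_i+\eta_iu_i)\,dz\le\prod_i\int_{\mathbb R^k}\max_{a\in U}g_i(z+\eta_ia)\,dz.$$

Each factor is at most $m$, by replacing the maximum with a sum. It is also at most $(1+\eta_i/\sigma)^k$, by (3). ∎

### C. Proof of Lemma 4

Let $P=\operatorname{conv}S_\beta$, and let $P_I$ be its projection onto a set $I$ of $q$ coordinates. We claim that

$$\mathbb E\operatorname{vol}_q(P_I)\le(8\beta/\sigma)^{q/2}.\tag{8}$$

Condition on the prices outside $I$, and write $z=\xi_I$, with density $g$. The set of pairs $(z,y)$ with $y\in P_I(z)$ is closed, by compactness and Carathéodory's theorem. Any two such pairs satisfy

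$$(z-z')^{\mathsf T}(y-y')\le2\beta.$$

For projections of points of $S_\beta$, this follows by adding the two near-optimality inequalities. It extends to the convex hulls by linearity.

Substitute $w=z-\sigma y$. Two pairs with the same $w$ satisfy $\sigma|y-y'|^2\le2\beta$. For fixed $w$, the admissible $y$ therefore lie in a cube of side $\sqrt{2\beta/\sigma}$. By Fubini's theorem and (3),

$$\mathbb E\operatorname{vol}_q(P_I)\le(2\beta/\sigma)^{q/2}\int\sup_{y\in[-1,1]^q}g(w+\sigma y)\,dw\le(2\beta/\sigma)^{q/2}\,2^q,$$

which is (8).

For fixed $\xi$, the mean number of cubes that meet $P$ is $r^{-d}\operatorname{vol}(P+[0,r]^d)$. Adding a coordinate segment of length $r$ to a compact convex set increases its volume by $r$ times the volume of its projection along that coordinate. Iterating gives

$$r^{-d}\operatorname{vol}(P+[0,r]^d)=\sum_Ir^{-\#I}\operatorname{vol}_{\#I}(P_I),$$

where the empty set contributes $1$. Now apply (8) and the binomial theorem. ∎

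### D. Proof of Lemma 5

Condition on the prices outside $I$ and absorb them into $F$. Let $\Gamma$ be the closed set of $z=\xi_I$ for which (5) holds for some $y^0$. For $z\in\Gamma$, all minimizers have the same $I$-coordinates $y(z)$, so (5) holds for each of them. Adding (5) for two points of $\Gamma$ gives

$$(z-z')^{\mathsf T}(y(z)-y(z'))\le-\eta|y(z)-y(z')|^2.$$

It follows that $\Phi(z)=z+\eta y(z)$ is $1$-Lipschitz on $\Gamma$.

The map $\Phi$ is onto $\mathbb R^q$. Indeed, given $w$, let $y^0$ minimize $F(y)+w^{\mathsf T}y_I-\frac\eta2|y_I|^2$. Rearranging its optimality inequality gives (5) at $z=w-\eta y_I^0$, and $\Phi(z)=w$.

Let $g_i$ be the scalar densities, and put

$$g_-(w)=\prod_{i\in I}\inf_{|s|\le\eta}g_i(w_i+s).$$

The joint density at $z\in\Gamma$ is at least $g_-(\Phi(z))$. A $1$-Lipschitz map does not increase volume, so the preimage of each superlevel set of $g_-$ has at least the volume of that set. Hence, by (3),

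$$\mathbb P(\Gamma)\ge\int_\Gamma g_-\circ\Phi\ge\int g_-\ge(1-\eta/\sigma)^q.\qquad∎$$

### E. Proof of Theorem 6

*Correctness.* Suppose $w$ and $w'$ agree in their $i$ newest letters.

In the forward direction, their final states are within $\ell e^{-ci}$. Any common continuation, with or without the terminal cost, thus changes their cost difference by at most $\Lambda\ell e^{-ci}$.

In the backward direction, $G_j(x,w)-G_j(x,w')$ depends on $x$ only through the state reached after the $i$ common letters. That state ranges over a set of diameter at most $\ell e^{-ci}$. Changing $x$, or prepending a common letter, thus changes the difference by at most $2\Lambda\ell e^{-ci}$.

Both bounds are at most $R_i-R_{i+1}$. Domination is therefore preserved by a common extension. Moreover, a dominated word is strictly worse than its dominator under every continuation (forward), or from every state (backward).

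Domination is also transitive. If $w,w'$ share their $i$ newest letters and $w',w''$ share $i'$, then $w,w''$ share at least $\min(i,i')$, and $R_{\min(i,i')}\le R_i+R_{i'}$.

By induction, each list consists exactly of the words that no word of the same length dominates. Indeed, an undominated word has an undominated parent, so it is generated and kept. A dominated word has an undominated dominator, so it is not kept. This proves the correctness claims in (i) and (ii).

*Size.* Number the letters from newest to oldest, starting at $0$. An undominated word satisfies (4) with $\eta_i=2R_i/\Delta^2$, where $F$ is the value without prices. Let

$$i_0=\big\lceil c^{-1}\log\max\{1,\eta_0/\sigma\}\big\rceil.$$

By Lemma 3, the expected size of the list is at most

$$m^{i_0}\prod_{i\ge i_0}\big(1+e^{-c(i-i_0)}\big)^k\le N_\sigma.$$

*Work.* A forward word stores its state, its value and a pointer to its parent, so an extension needs one integration. A backward extension needs at most $T$ integrations.

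To prune, store the list as a compressed trie, newest letter first, with each branching node labeled by its time index. The trie of extensions consists of $m$ copies of the old trie. A word is dominated exactly when, for some branching ancestor at depth $i$, its value exceeds the least value below that ancestor by more than $R_i$. One upward pass and one downward pass test this for all words. Pruning and recompression thus take time linear in the number of extensions. Summing the expected list sizes completes the proof. ∎

### F. Proof of Lemma 7

*Error.* Let $u^*$ minimize $J^\xi$ on $Q\cap U^T$. Let $u_j^\sharp\in U_j$ be the point chosen in a small box that contains $u_j^*$. Then

$$|u_j^\sharp-u_j^*|\le\sqrt k\,hr,\qquad(\nabla_jJ(\bar u)+\xi_j)^{\mathsf T}(u_j^\sharp-u_j^*)\le0.$$

By Lemma 2(i), each gradient $\nabla_jJ$ on the segment from $u^*$ to $u^\sharp$ is within $Cr$ of $\nabla_jJ(\bar u)$. Hence $J^\xi(u^\sharp)\le J^\xi(u^*)+CThr^2$.

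Suppose a word of length $j$ with state $y$ is dropped because of a kept word with state $y'$. By Lemma 2(i), the segment $[y,y']$ lies within $Cr$ of $\bar x(j)$. For any continuation $w$ in $Q\cap U^T$, the gradient of $G_j(\cdot,w)$ is a costate. On that segment it is therefore within $Cr$ of $\bar\lambda(j)$, so

$$G_j(y',w)-G_j(y,w)\le\bar\lambda(j)^{\mathsf T}(y'-y)+Chr^2.$$

By the sorting rule, replacing the dropped prefix with the kept one raises the total cost by at most $Chr^2$. Starting from $u^\sharp$, at most $T$ such replacements produce a word in the final list. The total error is at most $CThr^2$, which is at most $\kappa r^2$ for large $C_1$.

*Work.* We use the usual entropy count for exponentially fading memory [20]. By Lemma 1, the states of two words of length $j$ differ by at most

$$\ell\sum_{i=0}^{j-1}\theta^{2i}|u_{j-1-i}-u'_{j-1-i}|.$$

Let $C_2=\ell\sqrt k/(1-\theta)$, and cut each side of $Q_{j-1-i}$ into $\lceil C_2\theta^i/h\rceil$ equal parts. Two words in the same product cell have states within $hr$, so at most one is kept. The number of kept words is thus at most

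$$\prod_{i\ge0}\lceil C_2\theta^i/h\rceil^k\le\exp\big(C\log^2(2/h)\big).$$

The work is polynomial in this number, $h^{-k}$ and $T$. ∎

### G. Proof of Theorem 8

A box that contains an optimum returns a cost at most $\min J^\xi+\kappa r^2$, so it is never discarded. This proves correctness. It also shows that every box that survives a pass meets $S_{2\kappa r^2}$.

During the stage with parameter $r$, each box is a union of cubes from a uniformly shifted grid of side $r/2$, and different boxes share no cube. By Lemma 4, the expected number of survivors of a pass is at most

$$\big(1+8\sqrt{\kappa/\sigma}\big)^d=(1+1/d)^d\le e.$$

Each survivor causes at most two calls of Algorithm 2 in the next pass. There are $O(d\log(1/\varepsilon))$ passes, and Lemma 7 bounds the cost of each call by $\exp(C\log^2(T/\sigma))$. ∎

### H. Proof of Theorem 9

*Step 1: Parameters.* For a large constant $C_0$, let $\delta=\varepsilon\sigma/(C_0T^2)$. Let $b$ be the least positive multiple of $3$ such that

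$$\eta:=\frac{96\Theta K}b\le\frac\sigma2,\qquad4\sum_{|i|\ge b/3}\theta^{|i|}\le\delta.\tag{9}$$

Set

$$p=e^{-192k\Theta K/\sigma},\qquad\nu=\lceil\log_2(4\Theta/\delta)\rceil,\qquad N=\lceil2(2\nu+1)/p\rceil.$$

A *trial window* consists of $N$ consecutive blocks of $b$ periods. Let $L$ be the total length of $\lceil C_0p^{-1}\log^2(1/\delta)\rceil$ trial windows. Then $L\le e^{C/\sigma}\log^4(1/\delta)$, and so

$$\log(L/\sigma)\le C/\sigma+C\log\log(4T/\varepsilon).\tag{10}$$

If $T<L$, Theorem 8 already gives the result. Otherwise, partition $[0,T)$ into consecutive segments $M_1,\dots,M_q$ with lengths in $[L,2L)$. Fill the first $L$ periods of each segment with disjoint trial windows. For large $C_0$, we have $\delta\le\kappa$ in every run of Algorithm 3 below. Each run uses fresh random shifts.

*Step 2: Testing a block.* On a trial window $W_0$, compute a $\delta$-optimal control $\hat u$ by Algorithm 3. For a block $B\subseteq W_0$, define

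$$H_\tau(u)=J_{W_0}^\xi(u)-J_{W_0}^\xi(\hat u)-\tau|u_B-\hat u_B|^2.$$

Up to a constant, $H_{\eta/8}$ is a cost that satisfies Assumptions 1–3 with $\ell+1$ in place of $\ell$. Run Algorithm 3 on it with accuracy $\delta$. Stop and *reject* $B$ as soon as a bounding step returns a point with $H_{\eta/4}<-2\delta$. If this never happens, *accept* $B$. The test has three properties.

First, if $B$ is accepted, the final point satisfies $H_{\eta/8}\ge H_{\eta/4}\ge-2\delta$. That point is $\delta$-optimal for $H_{\eta/8}$, so

$$\frac\eta8|u_B-\hat u_B|^2\le J_{W_0}^\xi(u)-J_{W_0}^\xi(\hat u)+3\delta\quad\text{for all }u\in U^{W_0}.\tag{11}$$

Second, $B$ is accepted whenever (5) holds for $J_{W_0}^\xi$ and the coordinates of $B$. To see this, let $u^0$ be a minimizer and $e(u)=J_{W_0}^\xi(u)-J_{W_0}^\xi(u^0)$. Then

$$\frac\eta4|u_B-\hat u_B|^2\le\frac\eta2|u_B-u_B^0|^2+\frac\eta2|\hat u_B-u_B^0|^2\le e(u)+\delta,$$

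so $H_{\eta/4}\ge-2\delta$ everywhere.

Third, the expected cost of the test obeys the bound of Theorem 8, even though $\hat u$ depends on $\xi$. A box that survives a completed pass contains a point with

$$H_{\eta/8}\le\min H_{\eta/8}+2\kappa r^2\le2\kappa r^2,\qquad H_{\eta/4}\ge-2\delta.$$

Every stage that is run has $\kappa r^2\ge\delta/4$. At that point, therefore,

$$e\le2H_{\eta/8}-H_{\eta/4}+\delta\le16\kappa r^2.$$

Apply Lemma 4 to the original cost $J_{W_0}$, which does not depend on $\xi$. It bounds the expected number of survivors by $(1+2\sqrt2/d)^d\le\exp(3)$, where $d=kNb$ is the number of scalar inputs on $W_0$.

*Step 3: Anchors.* A trial *succeeds* if at least $2\nu+1$ of its blocks are accepted. In that case, choose $2\nu+1$ accepted blocks and call the middle one, $B^*$, the anchor. We claim that every $\delta$-optimal control $u$ on every window containing $W_0$ satisfies

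$$|u_{B^*}-\hat u_{B^*}|^2\le2b\delta.\tag{12}$$

Define $E_s$ for the pair $\hat u,u$. Let $B$ be accepted, with $B\subseteq[s,s')\subseteq W_0$. Insert $u$ into $\hat u$ on $[s,s')$, and combine (2) with (11):

$$\frac\eta8|u_B-\hat u_B|^2\le4\delta+K(E_s+E_{s'}).\tag{13}$$

Average $E_t$ over the middle third of $B$. By (9) and (13), some $t$ in that third satisfies

$$E_t\le\frac{3\Theta}b|u_B-\hat u_B|^2+\delta\le\frac{E_s+E_{s'}}4+2\delta.$$

Start with $[s,s')=W_0$. Apply this estimate to the two outermost chosen blocks, and replace $s,s'$ with the two times obtained. The other chosen blocks lie between the new times, so the step can be repeated. After $\nu$ repetitions,

$$\max\{E_s,E_{s'}\}\le4\Theta\,2^{-\nu}+4\delta\le5\delta.$$

Now (13), applied to $B^*$, gives (12).

*Step 4: Joining the windows.* Suppose every segment contains a successful trial. Choose one anchor in each $M_i$, and a time $s_i$ in its middle third. Put $s_0=0$, $s_{q+1}=T$ and $M_0=M_{q+1}=\emptyset$.

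For $0\le i\le q$, use Algorithm 3 to compute a $\delta$-optimal control $u^i$ on the fixed window $M_i\cup M_{i+1}$. Return the control that equals $u^i$ on $[s_i,s_{i+1})$.

To bound its cost, start from an optimal control on $[0,T)$ and insert the pieces $u^i$ one at a time. On an anchor, every letter involved in an insertion belongs to a control that satisfies (12). Hence $v_j^2\le8b\delta$ there. By (9), both ends of the inserted piece satisfy $E_s\le(8\Theta b+1)\delta$.

By (2), each insertion raises the cost by at most $Cb\delta$, with $C$ independent of $C_0$. Since $b\le T$, the total error is at most $CT^2\delta$, which is at most $\varepsilon$ for large $C_0$.

If some segment has no successful trial, run Algorithm 2 instead on $[-1,1]^{kT}$, with $r=2$ and $\kappa=\varepsilon/4$. In both cases the output is $\varepsilon$-optimal, whatever the prices and shifts.

*Step 5: Expected work.* By Lemma 5 and (9), each block of a trial window satisfies (5) with probability at least

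$$(1-\eta/\sigma)^{kb}\ge e^{-2\eta kb/\sigma}=p.$$

The number of such blocks is at most $N$ and has mean at least $pN$. It is therefore at least $pN/2\ge2\nu+1$ with probability at least $p/2$. This event forces the trial to succeed, and it depends only on the prices in that trial window.

These events are independent across trial windows. The fallback is thus used with probability at most

$$T\exp\big(-\tfrac12C_0\log^2(1/\delta)\big).$$

By Lemma 7, it takes at most $\exp(C\log^2(8T/\varepsilon))$ operations, with $C$ independent of $C_0$. For large $C_0$, its expected contribution is at most $T$.

The remaining work consists of $O(T)$ runs of Algorithm 3 and block tests, each with accuracy $\delta$ on a deterministic window of length at most $4L$. By Theorem 8 and Step 2, each takes at most $\exp(C\log^2(L/\sigma))\log(1/\delta)$ expected operations. The result follows from (10). ∎

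### I. Proof of Theorem 10

We hide a small well in the cost, as in classical lower bounds for global optimization [21].

*The system.* Let $\gamma=\min\{\ell,c\ell/2\}$. On $\mathbb R^{kT}$ with the Euclidean norm, take

$$\dot x^j=-cx^j+\gamma\,\mathbf 1_{[j,j+1)}(t)\,u,\qquad x^j(0)=0,\qquad0\le j<T.$$

Assumption 1 holds with $X$ the ball of radius $\gamma/c$.

Divide the horizon into $\lfloor T/(q+1)\rfloor$ blocks of $q+1$ periods, where $q$ is chosen below. In the last period $[s,s+1)$ of a block, let

$$y=e^{c(t-s)}(x^{s-1},\dots,x^{s-q}).$$

This vector is constant during that period along every solution. Along the solution from $x_0=0$,

$$y=\gamma'\big(u_{s-1},\,e^{-c}u_{s-2},\,\dots,\,e^{-c(q-1)}u_{s-q}\big),\qquad\gamma'=\gamma(1-e^{-c})/c.$$

*The cost.* Let $Z$ be a set of $N$ attainable values of $y$, at mutual distances at least $3\rho$. For each block, choose a hidden $z\in Z$ uniformly, independently of the other blocks and of the prices. In the last period of that block, set

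$$\phi=-a\,(\rho-|y-z|)_+\ \text{ in case (i)},\qquad\phi=-a\rho^{-2}(\rho^2-|y-z|^2)_+^2\ \text{ in case (ii)}.$$

Set $\phi=0$ at all other times, and $\psi=0$. For a small constant $a=a(c,\ell)>0$, Assumption 2 holds in case (i). Assumptions 2 and 3 hold in case (ii), provided $\rho\le1$.

The depth of the well is $H=a\rho$ in case (i) and $H=a\rho^2$ in case (ii). Changing the $q$ relevant inputs changes their total price by at most $2\sqrt k\,\sigma q$ and does not affect the cost of other blocks. Suppose that

$$H>2\sqrt k\,\sigma q+\varepsilon,\tag{14}$$

with $\varepsilon=0$ in case (i). Then every $\varepsilon$-optimal control has $|y-z|<\rho$ in every block, so it identifies each hidden $z$.

*Counting queries.* An operation that reveals information about $\phi$ involves one block and one value of $y$. It *tests* at most one element of $Z$, namely one within distance $\rho$ of $y$.

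Fix a block, the prices, the algorithm's random choices, and the hidden elements of the other blocks. Until it tests $z$, the algorithm behaves as if $\phi=0$ in this block. Hence at most $N/4$ values of $z$ lead to a correct answer after at most $N/4-1$ tests in the block.

Since the success probability is at least $1/2$, more than $N/4-1$ tests are made in this block with probability at least $1/4$. Sum over the blocks. For some fixed choice of the hidden elements, the expected number of operations is at least

$$\Big\lfloor\frac T{q+1}\Big\rfloor\frac{N-4}{16}.\tag{15}$$

*Case (i).* Let $Z$ consist of all $m^q$ attainable values, and take $\rho=\gamma'\Delta e^{-cq}/3$. Condition (14) holds for

$$q=\Big\lfloor\frac1c\log\frac1{C_3\,\sigma\log(1/\sigma)}\Big\rfloor,$$

with $C_3$ large and $\sigma$ small. Then $N\ge m^{-1}(C_3\sigma\log(1/\sigma))^{-\alpha}$, and (15) gives the claim. With zero prices, take $q=T-1$.

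*Case (ii).* Take $\rho=\omega^{1/3}$ and $q=\lfloor\log(1/\omega)/(8c)\rfloor$. For small $\omega$, condition (14) holds. The attainable values of $y$ form a box with sides at least $2\gamma'\omega^{1/8}$. For small $\omega$, a grid of spacing $3\rho$ in this box has at least $\omega^{-1/6}$ points along each side. Thus

$$N\ge\omega^{-q/6}\ge\exp\big(C^{-1}\log^2(1/\omega)\big),$$

and (15) gives the claim. ∎

## References

[1] K. D. Smith and F. Bullo, "Contractivity of the method of successive approximations for optimal control," arXiv:2209.10046, 2022.

[2] F. L. Chernousko and A. A. Lyubushin, "Method of successive approximations for solution of optimal control problems," *Optim. Control Appl. Methods*, vol. 3, 1982.

[3] B. Lincoln and A. Rantzer, "Relaxing dynamic programming," *IEEE Trans. Autom. Control*, vol. 51, 2006.

[4] W. M. McEneaney, "A curse-of-dimensionality-free numerical method for solution of certain HJB PDEs," *SIAM J. Control Optim.*, vol. 46, 2007.

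[5] E. Le Corronc, A. Girard, and G. Gössler, "Mode sequences as symbolic states in abstractions of incrementally stable switched systems," *IEEE Conf. Decision and Control*, 2013.

[6] B. Houska and B. Chachuat, "Global optimization in Hilbert space," *Math. Program.*, vol. 173, 2019.

[7] S. Na, S. Shin, M. Anitescu, and V. M. Zavala, "On the convergence of overlapping Schwarz decomposition for nonlinear optimal control," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[8] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *J. ACM*, vol. 51, 2004.

[9] R. Beier and B. Vöcking, "Random knapsack in expected polynomial time," *J. Comput. Syst. Sci.*, vol. 69, 2004.

[10] G. L. Nemhauser and Z. Ullmann, "Discrete dynamic programming and capital allocation," *Management Sci.*, vol. 15, 1969.

[11] R. Beier and B. Vöcking, "Typical properties of winners and losers in discrete optimization," *SIAM J. Comput.*, vol. 35, 2006.

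[12] H. Röglin and S.-H. Teng, "Smoothed analysis of multiobjective optimization," *IEEE Symp. Foundations of Computer Science*, 2009.

[13] D. Gamarnik, D. A. Goldberg, and T. Weber, "Correlation decay in random decision networks," arXiv:0912.0338.

[14] W. E, K. Khanin, A. Mazel, and Ya. Sinai, "Invariant measures for Burgers equation with stochastic forcing," *Ann. of Math.*, vol. 151, 2000.

[15] R. Iturriaga, K. Khanin, and K. Zhang, "Exponential convergence of solutions for random Hamilton-Jacobi equations," arXiv:1703.10218.

[16] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Math. J.*, vol. 29, 1962.

[17] L. A. Caffarelli and X. Cabré, *Fully Nonlinear Elliptic Equations*. AMS, 1995.

[18] M. Heidari, V. T. Chow, P. V. Kokotović, and D. D. Meredith, "Discrete differential dynamic programing approach to water resources systems optimization," *Water Resour. Res.*, vol. 7, 1971.

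[19] A. Wechsung, S. D. Schaber, and P. I. Barton, "The cluster problem revisited," *J. Global Optim.*, vol. 58, 2014.

[20] G. Zames, "On the metric complexity of causal linear systems: ε-entropy and ε-dimension for continuous time," *IEEE Trans. Autom. Control*, vol. 24, 1979.

[21] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
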